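# Biased Coin Betting in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The Krichevsky–Trofimov (KT) gambler turns any deviation of a coin from its posted mean into wealth. It does so at the optimal exponential rate and loses only a factor $\sqrt T$. Orabona and Pál showed that this remains true for outcomes in the unit ball of a Hilbert space, provided that the posted mean is the center of the ball. We ask what happens for every other mean.

We prove that the guarantee survives. The optimal rate is the Bernoulli divergence along the chord through the posted mean and the sample mean. The loss is $\Theta(\sqrt T)$, with constants that depend on neither the mean nor the dimension. The result follows from a stronger one for unbounded outcomes. It gives dimension-free concentration inequalities with exact exponents, and it extends the KT regret bound, in expectation, to rewards with only a bounded second moment.

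## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, and fix $m\in\mathcal H$ with $\|m\|<1$. A gambler starts with wealth $W_0=\epsilon>0$. In round $t$ he chooses $w_t\in\mathcal H$, an adversary chooses $x_t$ in the unit ball, and
$$W_t=W_{t-1}+\langle w_t,x_t-m\rangle .$$
The wealth must stay nonnegative whatever the outcomes. The gambler wants to be rich whenever the sample mean $\bar x_T$ is far from $m$.

Two cases are understood. In dimension one, the estimator of Krichevsky and Trofimov (1981) is optimal up to a constant for every $m$. Its guarantee is a pathwise counterpart of the relative entropy inequalities of Hoeffding (1963) and Maurer (2004); see also Orabona and Jun (2024). For $m=0$, Orabona and Pál (2016) obtained the same guarantee in every Hilbert space and derived parameter-free learning algorithms from it. Kumon and Takemura (2008) had earlier studied a more cautious form of the same bet.

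The argument for $m=0$ reduces to one dimension by rotational symmetry, which a bias destroys. The multivariate results that allow a bias pay in other ways.

- The gamblers of Ryu and Wornell (2024), for outcomes in a simplex, lose a power of $T$ that grows with the dimension.
- The Bennett inequality of Pinelis (1994) is dimension-free, but its exponent can be smaller than the true one by an arbitrarily large factor (Section 7.1).
- The bounds of Martinez-Taboada and Ramdas (2024) and Janz (2026) use additional variance or covariance information, and are not comparable with ours.

| Result | Outcomes | Posted mean | Optimal exponent | Loss in the exponent |
|---|---|---|---|---|
| Krichevsky–Trofimov | interval | any | ✓ | $\frac12\ln T+O(1)$ |
| Orabona–Pál | Hilbert ball | center | ✓ | $\frac12\ln T+O(1)$ |
| Ryu–Wornell | simplex in $\mathbb R^d$ | any | ✓ | $\frac{d-1}2\ln T+O_d(1)$ |
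| Pinelis (tail bound) | Hilbert ball | any | | linear in $T$ |
| This paper, Algorithm 1 | Hilbert ball | any | ✓ | $\frac32\ln(T+1)+1$ |
| This paper, Theorem 7 | Hilbert ball | any | ✓ | $\frac12\ln T+O(1)$ |

*Table 1: Guarantees in terms of the sample mean.*

**Contributions.** We construct a gambler such that, on every sequence and for every $T\ge1$,
$$W_T\ge \frac{c\,\epsilon}{\sqrt T}\,e^{T D(\bar x_T\|m)},\qquad D(y\|m)=\int_0^1\frac{(1-s)\,\|y-m\|^2}{1-\|m+s(y-m)\|^2}\,ds . \tag{1}$$
Here $c>0$ is universal. Neither $D$ nor the factor $\sqrt T$ can be improved. All biases are handled at once by embedding them in a single game with unbounded outcomes. In that game the potential is one entry of $S\ln S$, where $S$ is a $2\times2$ matrix of moments.

## 2 Preliminaries

We write $\mathrm{kl}(p',p)$ for the Kullback–Leibler divergence between Bernoulli distributions, and $e_1=(1,0)^\top$. We use $0\ln0=0$. The letters $c$ and $C$ denote positive universal constants whose values may change. For a posted mean $m$, let $\sigma^2=1-\|m\|^2$.

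**The variance game.** We use a Hilbert space form of the unbounded forecasting game of Shafer and Vovk (2001). An *outcome* is a pair $(z,q)\in\mathcal H\times\mathbb R$ with $\|z\|^2\le q$. A *bet* is a function
$$B(z,q)=1+\langle\beta,z\rangle+b\,(q-1)$$
that is nonnegative on all outcomes. Equivalently, $0\le b\le1$ and $\|\beta\|^2\le4b(1-b)$. In particular $\|\beta\|\le 1$, and countable convex combinations of bets are bets.

In round $t$ the gambler chooses $B_t$, the adversary chooses $(z_t,q_t)$, and $W_t=W_{t-1}B_t(z_t,q_t)$. Set
$$\theta_t=\sum_{i\le t}z_i,\qquad V_t=\sum_{i\le t}q_i,\qquad S_t=\begin{pmatrix}t&\|\theta_t\|\\ \|\theta_t\|&V_t\end{pmatrix}.$$
The *moment matrix* $S_t$ is positive semidefinite by the Cauchy–Schwarz inequality.

## 3 Warm-Up: From Coins to Chords

Take a chord of the unit ball through $m$, with endpoints $x^+$ and $x^-$. Write $m=px^++(1-p)x^-$, and let $y=p'x^++(1-p')x^-$. Since
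$$1-\|sx^++(1-s)x^-\|^2=s(1-s)\|x^+-x^-\|^2,$$
the integral in (1) is Taylor's formula for $\mathrm{kl}(\cdot,p)$ at $p$. Therefore
$$D(y\|m)=\mathrm{kl}(p',p).$$
An adversary who plays only $x^+$ and $x^-$ is flipping an ordinary coin, and this limits every gambler.

**Proposition 1 (Limits on the Wealth).** *Fix a gambler, a chord through $m$, and $T\ge1$.*

*(a) For every $k\in\{0,\dots,T\}$, some sequence in $\{x^+,x^-\}^T$ with $k$ copies of $x^+$ has $W_T\le\epsilon\sqrt{2T}\,e^{TD(\bar x_T\|m)}$.*

*(b) Some sequence in $\{x^+,x^-\}^T$ has $W_T\le\epsilon\sqrt{2/T}\,e^{TD(\bar x_T\|m)}$.*

*Proof.* Draw the outcomes independently from $\{x^+,x^-\}$ with mean $m$, so that $\mathbb EW_T=\epsilon$. Let $A_k$ be the event that $x^+$ occurs $k$ times. A standard estimate (Cover and Thomas, 2006, Lemma 17.5.1) gives
$$\mathbb P(A_k)\,e^{T\,\mathrm{kl}(k/T,p)}=\binom Tk\Big(\frac kT\Big)^k\Big(1-\frac kT\Big)^{T-k}\ge\frac1{\sqrt{2T}} .$$
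Part (a) follows from $\min_{A_k}W_T\le\epsilon/\mathbb P(A_k)$. Summing over $k$ gives $\mathbb Ee^{TD(\bar x_T\|m)}\ge\sqrt{T/2}$, which implies (b). ∎

The chords cover the ball. So a continuous exponent that exceeds $D$ at even one point is unattainable, even with a loss of $e^{o(T)}$. What remains is to show that the adversary gains nothing by leaving the chord.

Two natural attempts fail. The first copies the one-dimensional KT bet $w_t=W_{t-1}(\hat m_t-m)/\sigma^2$, where $\hat m_t=\frac1t\sum_{i<t}x_i$. This gambler can go into debt. If $m\neq0$ and $x,y$ are unit vectors with $x+y=m$, then
$$\sigma^2+\langle y-m,x-m\rangle=-\|m\|^2/2,$$
so a long run of $y$ followed by $x$ makes the wealth negative.

The second attempt competes with the best constant betting fraction, which is impossible in infinite dimension. For $m=0$, the adversary can play orthonormal vectors with $x_t\perp w_t$. The gambler then earns nothing, while a constant fraction multiplies its wealth by $(1+T^{-1/2})^T$.

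## 4 Designing a Betting Algorithm: The Moment Matrix Potential

Until Section 6 we work in the variance game.

**Definition 2 (Potential and Bet).** Let $\theta\in\mathcal H$ and $r=\|\theta\|$. Let $\hat\theta=\theta/r$, or $\hat\theta=0$ if $r=0$. Let $S=\begin{pmatrix}\tau&r\\r&V\end{pmatrix}$ be positive semidefinite, with $\tau$ an integer. Define
$$U(S)=(S\ln S)_{11}-\tau\ln\tau,\qquad F(S)=\frac{\tau^\tau e^{-\tau}}{\tau!}\,e^{U(S)},$$
$$K=\int_0^\infty S(S+sI)^{-1}e_1e_1^\top(S+sI)^{-1}S\,ds,$$
and, for a pseudo-count $a>0$,
$$B_{S,a}(z,q)=\frac{K_{11}+2K_{12}\langle\hat\theta,z\rangle+K_{22}\,q+a(1+q)}{\tau+2a}.$$
If $\lambda_1\ge\lambda_2$ are the eigenvalues of $S$, its *energy* is $\mathcal E(S)=r^2/\lambda_1$, with $\mathcal E(0)=0$.

The matrix $K$ is positive semidefinite with trace $\tau$, so $B_{S,a}$ is a bet. It has a closed form in the eigenbasis of $S$, because the functions $\phi_x(s)=x/(s+x)$ satisfy
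$$\int_0^\infty\phi_x^2\,ds=x,\qquad\int_0^\infty\phi_x\phi_y\,ds=\frac{xy\ln(x/y)}{x-y}. \tag{2}$$
By Stirling's formula,
$$\frac{e^{U(S)}}{e\sqrt{\tau+1}}\le F(S)\le\frac{e^{U(S)}}{\sqrt{\tau+1}}. \tag{3}$$

For intuition, suppose that $q_t=1$ in every round, which is the fair coin. Then $V=\tau$ and $K_{12}=r/2$, so the wealth is multiplied by $1+\langle\theta,z\rangle/(\tau+2a)$. The choice $a=\frac12$ is exactly Algorithm 1 of Orabona and Pál. The choice $a=1$ is Laplace's rule.

The following properties are proved in Appendix A.

**Lemma 3 (Properties of the Potential).** *Let $\tau\ge1$.*

*(a) The function $U$ is nonincreasing in $V$, and*
$$U(S)=\int_0^1\frac{(1-s)\,r^2}{(1-s)\tau+sV-s^2r^2/\tau}\,ds\ \ge\ \frac{3r^2}{2(2\tau+V)}.$$

*(b) $\mathcal E(S)\le2U(S)$.*

*(c) For $\delta\ge0$, we have $0\le U(S)-U(S+\delta I)\le\mathcal E(S)\,\ell(\delta/\tau)$. Here $\ell(\rho)=\ln(1+\rho)+\rho\ln(1+1/\rho)$, which is increasing and at most $2\sqrt\rho$.*

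The next lemma is the core of the paper. It is proved in Appendix B.

**Lemma 4 (One Round).** *There is a universal constant $C_0\ge1$ with the following property. For an outcome $(z,q)$, let*
$$S'=\begin{pmatrix}\tau+1&\|\theta+z\|\\ \|\theta+z\|&V+q\end{pmatrix}.$$
*Then*
$$F(S')\le\frac{\tau+2a}{\tau+1}\,F(S)\,B_{S,a}(z,q) \tag{4}$$
*holds in each of the following cases:*

*(i) $a=1$;*

*(ii) $a=\frac12+\eta$, where $0<\eta\le\frac12$ and $\mathcal E(S)\ge C_0\eta^{-14}$.*

Part (i) already gives the optimal exponent, with a constant number of vector operations per round.

> **Algorithm 1** (Betting with the moment matrix)
>
> **Require:** initial wealth $\epsilon>0$.
>
> For $t=1,2,\dots$:
> 1. Form $S_{t-1}$ from $\theta_{t-1}$ and $V_{t-1}$.
> 2. Place the bet $B_{S_{t-1},1}$.
> 3. Receive $(z_t,q_t)$, and update $\theta_t$ and $V_t$.

**Theorem 5 (Wealth of Algorithm 1).** *On every sequence and for every $T$,*
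$$W_T\ge\frac{\epsilon}{e\,(T+1)^{3/2}}\,e^{U(S_T)}.$$

*Proof.* Multiply (4) over $\tau=0,\dots,T-1$. Since $F(0)=1$ and $\prod_{\tau<T}\frac{\tau+2}{\tau+1}=T+1$, we get $W_T\ge\epsilon F(S_T)/(T+1)$. Now apply (3). ∎

## 5 From Laplace to Krichevsky–Trofimov

If (4) always held with $a=\frac12$, the loss would be of order $\sqrt T$. But no $a<1$ works in every state. Take $S=\mathrm{diag}(\tau,0)$, fix $q=\|z\|^2$, and let $\tau\to\infty$. Then (4) becomes $\frac12+q\le a(1+q)+o(1)$, which fails for large $q$.

By Lemma 4(ii), the excess over $a=\frac12$ is substantial only when the energy is low. By Lemma 3(c), in such states the shifted potentials $F(S+\delta I)$ are comparable to $F(S)$. The gambler can therefore keep reserves in the shifted potentials and draw on them to pay for the excess. Appendix C turns this into a proof.

**Theorem 6 (Optimal Wealth in the Variance Game).** *For every $\delta\in\{2^k-1:k=0,1,\dots\}$, there is a gambler such that, on every sequence and for every $T$,*
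$$W_T\ge c\,\epsilon\sqrt{\frac{\delta+1}{T+\delta+1}}\;e^{U(S_T+\delta I)}.$$
*In particular, $\delta=0$ gives $W_T\ge c\,\epsilon\,e^{U(S_T)}/\sqrt T$ for all $T\geq1$.*

Shifting a potential is an idea of Orabona and Pál, who used it for learning with expert advice.

## 6 From the Variance Game to Biased Coins

For $x$ in the unit ball, define
$$z=\frac{x-m}{\sigma},\qquad q=1-\frac{2\langle m,x-m\rangle}{\sigma^2}. \tag{5}$$
The condition $\|z\|^2\le q$ is equivalent to $\|x\|\le1$. Thus every biased coin is a slice of the same paraboloid of outcomes.

**Theorem 7 (Wealth for Biased Coins).** *For every $\mathcal H$ and every $m$ with $\|m\|<1$, some gambler satisfies (1) on every sequence and for every $T\ge1$. Algorithm 1 gives the same bound with $e^{-1}(T+1)^{-3/2}$ in place of $c/\sqrt T$.*

*Proof.* Feed the outcomes (5) to a gambler for the variance game. His bet $(\beta_t,b_t)$ has the same payoff as
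$$w_t=W_{t-1}\big(\beta_t/\sigma-2b_tm/\sigma^2\big).$$
With $y=\bar x_T$, we have $r=T\|y-m\|/\sigma$ and $V=T-2T\langle m,y-m\rangle/\sigma^2$. The denominator in Lemma 3(a) is then $T\sigma^{-2}(1-\|m+s(y-m)\|^2)$. Hence $U(S_T)=TD(y\|m)$, and Theorems 5 and 6 apply. ∎

The vector $m/\sigma$ ranges over all of $\mathcal H$, so every outcome with $z\ne0$ lies on one of these slices. Proposition 1 therefore shows that the exponent $U$ and the factor $\sqrt T$ are optimal in the variance game too.

## 7 Applications to Concentration and Online Linear Optimization

In this section $\mathcal H$ is separable, and all processes are adapted to a filtration $(\mathcal F_t)$. The proofs are in Appendix D.

### 7.1 Concentration in Hilbert Space

**Corollary 8 (Concentration with the Exact Exponent).** *Define $U_T$ in either of the following ways.*

- *Bounded case: $\|x_t\|\le1$, $\mathbb E[x_t\mid\mathcal F_{t-1}]=m$ with $\|m\|<1$, and $U_T=TD(\bar x_T\|m)$.*
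- *Unbounded case: $\mathbb E[z_t\mid\mathcal F_{t-1}]=0$, $\mathbb E[\|z_t\|^2\mid\mathcal F_{t-1}]\le1$, $q_t=\|z_t\|^2$, and $U_T=U(S_T)$.*

*Then, for all $T\ge1$, $\alpha\in(0,1)$ and $x\ge2$,*
$$\mathbb Ee^{U_T}\le C\sqrt T,\qquad \mathbb P\Big(\exists t\ge1:\ U_t\ge\ln\frac{C\sqrt t}{\alpha}\Big)\le\alpha,\qquad \mathbb P(U_T\ge x)\le C\sqrt{x\ln x}\;e^{-x}.$$
*The first two bounds also hold with the function $t\mapsto e(t+1)^{3/2}$ in place of $t\mapsto C\sqrt t$.*

In the bounded case, the first bound extends Maurer's inequality to Hilbert spaces, up to a universal constant. The third extends Hoeffding's relative entropy bound, up to the factor $C\sqrt{x\ln x}$.

For comparison, apply Pinelis (1994, Theorem 3.4) with the sharp parameters $\|x_t-m\|\le1+\|m\|$ and conditional variance at most $\sigma^2$. At distance $\rho=\|y-m\|$, his exponent per round is
$$\int_0^1\frac{(1-s)\rho^2}{\sigma^2+s(1+\|m\|)\rho}\,ds.$$
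This is strictly smaller than $D(y\|m)$ for every $y\ne m$. If $\|y\|=1$ and $y-m\perp m$, then $D(y\|m)=\ln2$, while the displayed exponent tends to $0$ as $\|m\|\to1$.

In the unbounded case, the quadratic lower bound in Lemma 3(a) is the self-normalized exponent of Delyon (2009) for real martingales. Bercu and Touati (2019) give a family of related bounds. Corollary 8 replaces the quadratic by the optimal function, in every dimension.

### 7.2 Online Linear Optimization with Unbounded Rewards

A learner predicts $w_t\in\mathcal H$ and then receives a reward vector $g_t$. Its regret is $\mathrm{Regret}_T(u)=\sum_{t\le T}\langle g_t,u-w_t\rangle$. Run the gambler of Theorem 6, with $\delta=0$, on the outcomes $(g_t,\|g_t\|^2)$, and predict $w_t=W_{t-1}\beta_t$.

**Corollary 9 (Regret under a Second Moment Bound).** *If $\mathbb E[\|g_t\|^2\mid\mathcal F_{t-1}]\le1$ for all $t$, then for all $T\ge1$ and $u\in\mathcal H$,*
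$$\mathbb E\,\mathrm{Regret}_T(u)\le\epsilon+\|u\|\sqrt{T\ln\Big(1+\frac{CT^2\|u\|^2}{\epsilon^2}\Big)}.$$
*With Algorithm 1, the same holds with $e^2(T+1)^4$ in place of $CT^2$.*

This has the same form and leading constant as Corollary 5 of Orabona and Pál, which requires $\|g_t\|\le1$. Jun and Orabona (2019) bound the expected regret under sub-exponential noise. Zhang and Cutkosky (2022) allow heavy tails and obtain high-probability bounds, with additional logarithmic factors.

## 8 Discussion of the Results

For guarantees that depend on the sample mean, a biased coin in a Hilbert space is as easy as a single real coin, up to a constant factor in wealth. The symmetry of the fair coin is not needed.

Several ingredients have precedents. In dimension three, $D$ is the relative entropy of Belavkin and Staszewski (1982) between qubit states; see Matsumoto (2013) for its description through classical distributions. Our linearization of the resolvent follows the idea behind the variational formula of Kosaki (1986). Tracking a maximum likelihood potential one round at a time follows Takimoto and Warmuth (2000). Koolen, Kotłowski and Warmuth (2011) found a related phenomenon for the matrix logarithmic loss, where unknown eigenvectors add no regret.

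The results have limitations. The gambler of Theorem 6 is an infinite mixture, and our proof gives a very small constant $c$, so Algorithm 1 is the one to use in practice. We do not know the best value of $c$. We also do not know whether the factor $\sqrt{x\ln x}$ in Corollary 8 can be removed, as it can for bounded real outcomes.

## A Proof of Lemma 3

Let $f_1,f_2$ be real orthonormal eigenvectors of $S$, and put $p_i=(e_1^\top f_i)^2$. Then $\sum_ip_i=1$ and $\sum_ip_i\lambda_i=\tau$. The function
$$u(s)=U(S+sI)=\sum_ip_i(\lambda_i+s)\ln\frac{\lambda_i+s}{\tau+s}$$
satisfies $u(s)=O(1/s)$ and $u'(s)=O(1/s^2)$ as $s\to\infty$. Also,
$$u''(s)=\big((S+sI)^{-1}\big)_{11}-\frac1{\tau+s}=\frac{r^2}{(\tau+s)\det(S+sI)}.$$
Integrating twice gives
$$U(S+\delta I)=\int_\delta^\infty\frac{(s-\delta)\,r^2}{(\tau+s)\det(S+sI)}\,ds. \tag{6}$$

For (a), take $\delta=0$ and use $\tau/(\tau+s)$ as the new variable. This gives the integral formula, and hence the monotonicity in $V$. For the inequality, drop the term $-s^2r^2/\tau$ and apply Jensen's inequality to the density $2(1-s)$, whose mean is $1/3$.

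Since $0\le\lambda_2\le\tau\le\lambda_1$,
$$\lambda_1s\le\det(S+sI)\le\frac{\lambda_1}{\tau}(\tau+s)^2.$$
The upper bound and (6) give $U(S)\ge\mathcal E(S)\int_0^\infty\tau s(\tau+s)^{-3}ds=\mathcal E(S)/2$, which is (b). The lower bound gives
$$0\le U(S)-U(S+\delta I)\le\mathcal E(S)\int_0^\infty\frac{\min(1,\delta/s)}{\tau+s}\,ds=\mathcal E(S)\,\ell(\delta/\tau).$$
The integral shows that $\ell$ is increasing. The bound $\ell(\rho)\le2\sqrt\rho$ follows from $\ln(1+x)\le\sqrt x$. ∎

## B Proof of Lemma 4

### B.1 A Variational Bound and Part (i)

As $q$ increases, the left side of (4) does not increase, by Lemma 3(a), and the right side increases. So we may assume $q=\|z\|^2$.

Choose $\zeta\in\mathbb C$ with $\operatorname{Re}\zeta=\langle\hat\theta,z\rangle$ and $|\zeta|=\|z\|$, so that $|r+\zeta|=\|\theta+z\|$. Let $v=(1,\zeta)^\top$. Then $S+vv^*$ is conjugate to $S'$ by a diagonal unitary matrix, and such a conjugation preserves the $(1,1)$ entry of any function of the matrix. Put
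$$\Delta=(S'\ln S')_{11}-(S\ln S)_{11},\qquad\kappa=v^*Kv,\qquad N=v^*v=1+q.$$
Since $F(S')/F(S)=e^{\Delta-1}/(\tau+1)$, inequality (4) is equivalent to
$$e^{\Delta-1}\le\kappa+aN. \tag{7}$$

For $s>0$, define
$$\omega(s)=e_1^\top S(S+sI)^{-1}v,\qquad\nu(s)=s\,v^*(S+sI)^{-1}v\in[0,N].$$
Below, norms and inner products of functions are those of $L^2(0,\infty)$. Thus $\kappa=\|\omega\|^2$.

We apply the identity $x\ln x=\int_0^\infty\big(\frac x{1+s}-1+\frac s{x+s}\big)ds$ to $S+vv^*$ and to $S$. The Sherman–Morrison formula then gives
$$\Delta=\int_0^\infty\Big(\frac1{1+s}-\frac{|1-\omega|^2}{s+\nu}\Big)ds.$$
For any $Z>0$, completing the square gives
$$\frac{|1-\omega|^2}{s+\nu}\ge\frac{2\operatorname{Re}(1-\omega)}{s+Z}-\frac{s+\nu}{(s+Z)^2}=\frac1{s+Z}+\frac{Z-\nu}{(s+Z)^2}-\frac{2\operatorname{Re}\omega}{s+Z}.$$
Let $\mu$ be the probability measure $Z(s+Z)^{-2}ds$, and set
$$X=\int\nu\,d\mu\le N,\qquad\Sigma=\|\omega-\phi_Z\|^2=\kappa+Z-2\operatorname{Re}\langle\omega,\phi_Z\rangle.$$
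Integrating the previous inequality, we obtain
$$\Delta\le\ln Z+\frac{\kappa+X-\Sigma}{Z}. \tag{8}$$
The choice $Z=\kappa+N$ proves (7) with $a=1$.

### B.2 Part (ii)

Take $Z=\kappa+(\frac12+\eta)N$. By (8), it suffices to prove
$$X-\Sigma\le(\tfrac12+\eta)N. \tag{9}$$

Write $\mathcal E=\mathcal E(S)$, and take $f_i,p_i$ as in Appendix A. We have $r^2=(S^2)_{11}-\tau^2=p_1p_2(\lambda_1-\lambda_2)^2$, which is positive. Define
$$d=1-\lambda_2/\lambda_1,\qquad\alpha_i=(e_1^\top f_i)(f_i^\top v),\qquad N_i=|\alpha_i|^2/p_i.$$
Abbreviate $\phi_{\lambda_i}$ to $\phi_i$, and let $\Gamma=\phi_1-\phi_2$. Then
$$\mathcal E=p_1p_2d^2\lambda_1,\qquad\alpha_1+\alpha_2=1,\qquad N=N_1+N_2,$$
$$\omega=\alpha_1\phi_1+\alpha_2\phi_2=\phi_2+\alpha_1\Gamma,\qquad\nu=N-N_1\phi_1-N_2\phi_2,$$
$$\frac{d\lambda_1s}{(s+\lambda_1)^2}\le\Gamma(s)\le d.$$

**Case 1: $N\le\eta^2Z/4$.** If $\Sigma>N$, then (9) is immediate, so assume $\Sigma\le N$. Since $\int\phi_Z\,d\mu=\frac12$,
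$$X-\frac N2=N\int(\phi_Z-\omega)\,d\mu+(N_2\alpha_1-N_1\alpha_2)\int\Gamma\,d\mu.$$
By Cauchy–Schwarz, the first term has modulus at most $N\sqrt{\Sigma/(3Z)}\le\eta N/2$. The second has modulus at most
$$d\,|\alpha_1\alpha_2|\Big(\frac{|\alpha_1|}{p_1}+\frac{|\alpha_2|}{p_2}\Big)\le d\,|\alpha_1\alpha_2|\sqrt{\frac N{p_1p_2}}. \tag{10}$$

To bound $|\alpha_1\alpha_2|$, consider the map
$$(\mathcal Tf)(s)=f(s)-2f(2s)+f(s)f(2s).$$
It vanishes on every $\phi_x$. We evaluate $\mathcal T\omega$ in two ways: from $\omega=\alpha_1\phi_1+\alpha_2\phi_2$, and from $\omega=\phi_Z+g$, where $\|g\|^2=\Sigma$. This gives
$$-\alpha_1\alpha_2\,\Gamma(s)\Gamma(2s)=g(s)\big(1+\omega(2s)\big)-g(2s)\big(2-\phi_Z(s)\big).$$
For $s\in[\lambda_1/2,\lambda_1]$, both $\Gamma(s)$ and $\Gamma(2s)$ are at least $2d/9$. Also $|\omega|\le1+d|\alpha_1|$. Taking $L^2$ norms,
$$d^2\sqrt{\lambda_1}\,|\alpha_1\alpha_2|\le30\,(4+d|\alpha_1|)\sqrt N. \tag{11}$$

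Suppose that $d|\alpha_1|>2$. Then $4+d|\alpha_1|\le3d|\alpha_1|$. Also $|\alpha_1|\le2|\alpha_2|$, so $N\le4|\alpha_2|^2/(p_1p_2)$. Now (11) yields $\sqrt{\mathcal E}\le180$, which is false for large $C_0$.

Hence $d|\alpha_1|\le2$. By (11), the right side of (10) is at most $180N/\sqrt{\mathcal E}$, which is at most $\eta N/2$ for large $C_0$. This proves (9).

**Case 2: $Z<4N/\eta^2$.** Let
$$\gamma=\frac{100}{\eta^2\mathcal E}\le\frac{100\,\eta^{12}}{C_0},$$
and take $C_0$ large enough that $\gamma\le1/32$. We first show that $\alpha_1$ is small.

If $\lambda_2>0$, then (2) gives $\langle\phi_1,\phi_2\rangle=\sqrt{\lambda_1\lambda_2}\;h/\sinh h$, where $h=\frac12\ln(\lambda_1/\lambda_2)\ge d/2$. Since $\sinh h\ge h+h^3/6$, we get
$$\langle\phi_1,\phi_2\rangle\le(1-d^2/25)\sqrt{\lambda_1\lambda_2}.$$
This also holds when $\lambda_2=0$. Therefore
$$Z\ge\kappa\ge\frac{d^2}{25}\big(\lambda_1|\alpha_1|^2+\lambda_2|\alpha_2|^2\big)\ge\frac{\mathcal E}{25}\Big(N_1+\frac{\lambda_2}{\lambda_1}N_2\Big).$$
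It follows that $N_1+(\lambda_2/\lambda_1)N_2\le\gamma N$. In particular $N\le2N_2$ and $d\ge\frac12$, and so $\lambda_i|\alpha_i|^2\le100Z$ for $i=1,2$. Using $\mathcal E\le p_2\lambda_1$,
$$Z\le\frac{8|\alpha_2|^2}{\eta^2p_2}\le\frac{8\gamma}{100}\,\lambda_1|\alpha_2|^2.$$
Thus $|\alpha_1|^2\le8\gamma|\alpha_2|^2\le|\alpha_2|^2/4$. Since $\alpha_1+\alpha_2=1$, this gives $\frac23\le|\alpha_2|\le2$. Altogether,
$$Z\le\gamma\lambda_1,\qquad\lambda_2\le225Z,\qquad|\alpha_1|\le10\sqrt{Z/\lambda_1}.$$

Next, $0\le\Gamma\le\phi_1\le(\lambda_1/s)^{1/4}$ implies $\langle\Gamma,\phi_x\rangle\le\pi\sqrt2\,\lambda_1^{1/4}x^{3/4}$. Hence, for large $C_0$,
$$\xi:=|\alpha_1|\max\{\langle\Gamma,\phi_2\rangle,\langle\Gamma,\phi_Z\rangle\}\le CZ\gamma^{1/4}\le4C\Big(\frac{100}{C_0}\Big)^{1/4}\eta N\le\frac{\eta N}4.$$

We now compare $\omega$ with $\phi_2$. We have $\kappa=\|\phi_2+\alpha_1\Gamma\|^2\ge\lambda_2-2\xi$, so
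$$2(Z-\lambda_2)-N=2(\kappa-\lambda_2)+2\eta N\ge\eta N.$$
In particular $Z>\lambda_2$, and therefore $\chi:=\int(1-\phi_2)\,d\mu\ge\frac12$. Since $\phi_1\ge\phi_2$, we have $X\le N\chi$. A direct calculation gives $\langle\phi_Z-\phi_2,\phi_Z\rangle=(Z-\lambda_2)\chi$. Hence
$$\begin{aligned}\kappa+X-\Sigma&=X+2\operatorname{Re}\langle\omega,\phi_Z\rangle-Z\\&\le Z-\chi\big(2(Z-\lambda_2)-N\big)+2\xi\\&\le Z-\eta N/2+2\xi\ \le\ Z.\end{aligned}$$
This is (9). ∎

## C Proof of Theorem 6

Let $\delta=2^k-1$. For $j\ge k$ and $t\ge0$, define
$$S_{t,j}=S_t+(2^j-1)I,\qquad F_{t,j}=F(S_{t,j}),\qquad n_{t,j}=t+2^j,$$
$$\eta_{t,j}=\min\Big\{\tfrac12,\big(C_0/\mathcal E(S_{t,j})\big)^{1/14}\Big\},\qquad\psi_{t,j}=(2^j/n_{t,j})^{1/28}.$$
Let $B_{t,j}$ be the bet for $S_{t,j}$ with $a=\frac12+\eta_{t,j}$. By Lemma 4,
$$F_{t+1,j}\le\Big(1+\frac{2\eta_{t,j}}{n_{t,j}}\Big)F_{t,j}\,B_{t,j}(z_{t+1},q_{t+1}). \tag{12}$$

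**Step 1: assigning each excess to a reserve.** Fix $t$. We claim that each $j\ge k$ can be assigned an index $i\ge j$, with $i=j$ or $2^i\le t$, such that
$$\frac{\eta_{t,j}F_{t,j}}{n_{t,j}}\le C_1\frac{\psi_{t,i}F_{t,i}}{n_{t,i}}, \tag{13}$$
where $C_1$ is universal.

For $t=0$, take $i=j$. For $t\ge1$, put $M=\max\{1,\mathcal E(S_{t,j})\}$. Let $i$ be the largest integer $i\ge j$ with $2^i\le t/M^2$, or $i=j$ if there is none. In both cases $2^i>t/(2M^2)$. So $2^i/n_{t,i}\ge1/(3M^2)$, and
$$\eta_{t,j}\le(C_0/M)^{1/14}\le C\psi_{t,i}.$$
This proves (13) when $i=j$.

When $i>j$, we have $n_{t,i}\le2n_{t,j}$, and Lemma 3(c) gives
$$U(S_{t,j})-U(S_{t,i})\le2M\sqrt{2^i/t}\le2.$$
By (3), $F_{t,j}/n_{t,j}\le CF_{t,i}/n_{t,i}$, and (13) follows.

**Step 2: releasing the reserves.** Let $G(x)=Axe^{Ax}$, where $A$ is a universal constant chosen below. Define
$$P_{t,j}=\mathbf 1[j=k]+G(\psi_{t,j}),\qquad H_t=\sum_{j\ge k}P_{t,j}F_{t,j}.$$
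The series converges because $F_{t,j}\le e^{U(S_t)}2^{-j/2}$.

Fix $i$, and write $\psi'=\psi_{t+1,i}$. If $j<i$ is assigned to $i$, then $2^i\le t$, and so $\psi_{t+1,j}\le2^{(j-i+1)/28}\psi'\le\psi'$. Summing a geometric series, we find a universal $C_2\ge1$, independent of $A$, such that
$$\sum_{j\text{ assigned to }i}P_{t+1,j}\le1+C_2A\psi'e^{A\psi'}\le\frac{C_2}A\,G'(\psi').$$
On the other hand, $\psi'/\psi_{t,i}=\big(1-\frac1{n_{t,i}+1}\big)^{1/28}\le1-\frac1{56\,n_{t,i}}$. By the convexity of $G$,
$$P_{t,i}-P_{t+1,i}\ge G'(\psi')\,\frac{\psi_{t,i}}{56\,n_{t,i}}.$$
Take $A=112\,C_1C_2$. The last two displays and (13) give
$$\sum_jP_{t+1,j}\frac{2\eta_{t,j}F_{t,j}}{n_{t,j}}\le\sum_i(P_{t,i}-P_{t+1,i})F_{t,i}.$$
Equivalently, the numbers
$$Q_{t,j}=P_{t+1,j}\Big(1+\frac{2\eta_{t,j}}{n_{t,j}}\Big)F_{t,j}$$
satisfy $\sum_jQ_{t,j}\le H_t$.

**Step 3: the gambler.** In round $t+1$, place the bet
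$$B_{t+1}=\frac{\sum_jQ_{t,j}B_{t,j}}{\sum_jQ_{t,j}}.$$
It depends only on the first $t$ outcomes. By (12) and Step 2, $H_{t+1}\le H_t\,B_{t+1}(z_{t+1},q_{t+1})$. By induction,
$$W_T\ge\epsilon H_T/H_0\ge\epsilon F_{T,k}/H_0.$$
Since $U$ vanishes on multiples of $I$, (3) gives
$$H_0\le(1+Ae^A)\sum_{j\ge k}2^{-j/2}\le C\,2^{-k/2}.$$
Applying (3) to $F_{T,k}$ completes the proof. ∎

## D Proofs of Corollaries 8 and 9

### D.1 Proof of Corollary 8

In the bounded case, use the outcomes (5). In both cases $\mathbb E[z_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[q_t\mid\mathcal F_{t-1}]\le1$. Our bets are measurable functions of the past and have $b_t\ge0$. So the wealth of each of our gamblers is a nonnegative supermartingale.

The first bound follows from $\mathbb EW_T\le\epsilon$ and Theorem 5 or 6. The second follows in the same way from Ville's inequality, $\mathbb P(\sup_tW_t\ge\epsilon/\alpha)\le\alpha$.

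For the third bound, we may assume that $x$ exceeds a universal constant, by enlarging $C$. Let $\rho=1/(x\ln x)$, so that $2\ell(\rho)\le C/x\le1$. Let $\delta$ be the largest number of the form $2^k-1$ that is at most $\rho T$. Then $\delta+1>\rho T/2$, and Theorem 6 gives
$$\mathbb Ee^{U(S_T+\delta I)}\le C\sqrt{1+2/\rho}.$$
On the event $U_T\ge x$, parts (b) and (c) of Lemma 3 give
$$U(S_T+\delta I)\ge(1-2\ell(\rho))\,U_T\ge x-C.$$
Markov's inequality finishes the proof. ∎

### D.2 Proof of Corollary 9

We have
$$W_t-W_{t-1}=\langle g_t,w_t\rangle+b_tW_{t-1}(\|g_t\|^2-1).$$
Since $\|\beta_t\|\le1$ and $0\le b_t\le1$, induction gives $\mathbb EW_t\le2^t\epsilon$, and all terms are integrable. The last term has nonpositive expectation. Hence $\mathbb E\sum_{t\le T}\langle g_t,w_t\rangle\ge\mathbb EW_T-\epsilon$.

Write the wealth guarantee as $W_T\ge\Lambda e^{U(S_T)}$. Here $\Lambda=c\epsilon/\sqrt T$ for Theorem 6, and $\Lambda=\epsilon e^{-1}(T+1)^{-3/2}$ for Algorithm 1. Let $y=\mathbb E\|\theta_T\|$. Lemma 3(a), Cauchy–Schwarz and $\mathbb EV_T\le T$ give
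$$\mathbb EU(S_T)\ge\frac{3y^2}{2(2T+\mathbb EV_T)}\ge\frac{y^2}{2T}.$$
By Jensen's inequality,
$$\mathbb E\,\mathrm{Regret}_T(u)\le\epsilon+\|u\|\,y-\Lambda e^{y^2/(2T)}.$$

We maximize over $y\ge0$, as in Lemma 18 of Orabona and Pál. At the maximizer, $w=y^2/T$ satisfies $we^w=T\|u\|^2/\Lambda^2$. Since $e^w-1\le we^w$, we get $w\le\ln(1+T\|u\|^2/\Lambda^2)$. Therefore
$$\mathbb E\,\mathrm{Regret}_T(u)\le\epsilon+\|u\|\sqrt{T\ln\big(1+T\|u\|^2/\Lambda^2\big)}.$$
Substituting the two values of $\Lambda$ gives the two bounds. ∎
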